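# Prediction of Packs without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prediction of packs the learner makes $K$ predictions before any of the outcomes is disclosed. For games with a convex set of superpredictions, Adamskiy, Bellotti, Dzhamtyrova, and Kalnishkan showed that this divides the learning rate of the Aggregating Algorithm by exactly $K$. We drop the convexity assumption. For every totally bounded game we find the limit of the mixability constants of packs. For almost every finite game we find their exact values at small learning rates, where packs turn out to cost nothing. For deterministic classification with $N$ experts, one of which makes at most $L$ mistakes, the bound $2L+2\sqrt{KL\ln N}+O(K\ln N)$ improves to $2L+2\sqrt{L\ln N}+O(K\ln N)$.

## 1 Introduction

This paper is about on-line prediction with expert advice when the outcomes are disclosed in groups, or packs. The learner must deal with a whole pack before receiving any feedback on it, and we ask how much this costs.

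With immediate feedback, the achievable loss bounds are described by the mixability constants $C_\eta$ of Vovk's Aggregating Algorithm [17, 18]. Adamskiy, Bellotti, Dzhamtyrova, and Kalnishkan [1] treat a pack of size $K$ as one move of a product game with constants $C^{(K)}_\eta$. They prove that $C^{(K)}_{\eta/K}\le C_\eta$ for every game. Their main theorem says that
$$C^{(K)}_{\eta/K}=C_\eta$$
if the set of superpredictions is convex. In terms of loss bounds, the additive term is multiplied by $K$.

The same factor results from running parallel copies of a merging strategy, as in Weinberger and Ordentlich [19] and Joulani et al. [8]. Mesterharm [12] studies mistake bounds with delayed labels. Korotin et al. [9] extend the upper bound of [1] to integrals of mixable losses, and recent work such as [14, 16] refines the dependence on the delays for convex losses. Convexity fails, however, when the learner has to commit to one of finitely many decisions. For such games we know of no earlier general improvement on the bound of [1].

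We show that the answer is different without convexity, because the learner can hedge by making different decisions within one pack. We introduce a *fractional mixability constant* $F_\eta$, defined in terms of a single example, and prove that
$$\lim_{K\to\infty}C^{(K)}_{\eta/K}=\inf_K C^{(K)}_{\eta/K}=F_\eta$$
for all totally bounded games. These include all bounded games with finitely many outcomes or predictions. For convex games $F_\eta=C_\eta$, and the theorem of [1] is recovered. For binary classification $F_\eta=\max(2,C_\eta/2)$, so the bound of [1] can be improved by a factor of up to two.

For finite games we obtain an identity valid for every $K$. For almost every loss matrix, and also for classification with any number of labels, there is $\eta_*>0$ such that
$$C^{(K)}_{\eta/K}=C_{\eta/K}\qquad\text{for all }K\text{ and all }\eta\le\eta_*.$$
In this range the learner keeps the optimal guarantee available under immediate feedback. The algorithm achieving this is simple and also handles arbitrary bounded delays.

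The algorithm records a provisional outcome for each pending example and corrects it later. Filling in missing feedback is a known idea. It appears as virtual loss in tree search [4], as the constant liar in Bayesian optimisation [7], and as hints in delayed convex optimisation [6]. Our contribution is a choice of the provisional outcome under which the corrections cost nothing.

As in [1], all strategies are deterministic. Allowing randomisation and measuring the expected loss amounts to playing a different, convex, game.

Section 2 collects the background. Section 3 finds the limit of the constants, and Section 4 gives the algorithms. Section 5 treats finite games and classification.

## 2 Preliminaries

### 2.1 Prediction with Expert Advice

A game $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ consists of a set of outcomes, a set of predictions, and a loss function $\lambda:\Gamma\times\Omega\to[0,+\infty]$. On each trial the experts $\mathcal E_1,\dots,\mathcal E_N$ announce predictions, the learner $\mathcal S$ announces its own, and then the nature chooses the outcome. We write $\mathrm{Loss}_T$ for the total loss over $T$ trials. A *superprediction* is a function $\Omega\to[0,+\infty]$ that dominates $\lambda(\gamma,\cdot)$ for some $\gamma$.

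### 2.2 Aggregating Algorithm

Let $p$ be a distribution on $\{1,\dots,N\}$ and $u$ a function on this set. Put $p(u)=\sum_np^nu(n)$ and define the *mix loss*
$$M_\eta(p,u)=-\frac1\eta\ln p(e^{-\eta u})\quad(\eta>0),\qquad M_0(p,u)=p(u).$$
Terms of weight zero are omitted from all weighted sums.

By *advice* we mean predictions $\gamma^1,\dots,\gamma^N$, for any $N$, together with a distribution $p$. Given advice, let $\ell_\omega(n)=\lambda(\gamma^n,\omega)$ and $g(\omega)=M_\eta(p,\ell_\omega)$. A constant $C>0$ is *admissible* for $\eta$ if for all advice some $\gamma\in\Gamma$ satisfies
$$\lambda(\gamma,\omega)\le Cg(\omega)\quad\text{for all }\omega\in\Omega.\tag{1}$$
The infimum of the admissible constants is $C_\eta$, with $\inf\emptyset=+\infty$. This also defines $C_0$.

The Aggregating Algorithm (AA) solves (1) on trial $t$ with weights proportional to $p^ne^{-\eta\mathrm{Loss}_{t-1}(\mathcal E_n)}$. It guarantees
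$$\mathrm{Loss}_T(\mathcal S)\le C\,\mathrm{Loss}_T(\mathcal E_n)+\frac C\eta\ln\frac1{p^n}.\tag{2}$$

Call a game *regular* if $\Gamma$ is compact, each $\lambda(\cdot,\omega)$ is continuous, some prediction has finite loss on all outcomes, and none has zero loss on all outcomes. Vovk [18] proved the following for regular games. If $\mathrm{Loss}_T(\mathcal S)\le c\,\mathrm{Loss}_T(\mathcal E_n)+a\ln N$ can be guaranteed for all $N$, $T$, and $n$, then $c\ge C_{\eta'}$ and $a\ge C_{\eta'}/\eta'$ for some $\eta'\in[0,\infty]$, with limits taken at the endpoints. Since $C_\eta$ is non-decreasing and $C_\eta/\eta$ is non-increasing, no strategy achieves (2) for all uniform priors with $C<C_\eta$.

### 2.3 Properties of the Mix Loss

Fix $\eta>0$ and $p$. Let $p_u$ be the distribution proportional to $pe^{-\eta u}$, and let $\operatorname{osc}u=\max u-\min u$. For a distribution $q$ on the support of $p$ put
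$$r(q)=\sum_nq^n\ln\frac{q^n}{p^n},\qquad J(q,u)=q(u)+\frac{r(q)}\eta.$$
The following facts are standard.

**Lemma 1.** *Let $u$ and $v$ be real-valued.*

*(a) $M_\eta(p,u)=\min_qJ(q,u)$, and $p_u$ is the only minimiser. Hence $M_\eta(p,u)$ is concave in $u$ and non-increasing in $\eta$.*

*(b) $M_\eta(p,u+v)=M_\eta(p,v)+M_\eta(p_v,u)$.*

*(c) $|M_\eta(p_v,u)-M_\eta(p,u)|\le\eta\operatorname{osc}u\operatorname{osc}v/4$.*

*(d) If $0\le u\le B$, then $e^{-\eta B}p(u)\le M_\eta(p,u)\le p(u)$. Hence $C_0\le C_\eta\le e^{\eta B}C_0$ when $\lambda\le B$.*

*(e) If $0\le u\le B$ and $\varepsilon>0$, then*
$$p(u)\le(1+\varepsilon)\Big(q(u)+\frac{Br(q)}\varepsilon\Big),\qquad q(u)\le(1+\varepsilon)\Big(p(u)+\frac{Br(q)}\varepsilon\Big).$$

*Proof.* For (a), note that $\eta(J(q,u)-M_\eta(p,u))$ is the relative entropy of $q$ with respect to $p_u$. Part (b) follows from the definition.

The mixed second derivative of $(s,t)\mapsto M_\eta(p,su+tv)$ is $-\eta$ times the covariance of $u$ and $v$ under $p_{su+tv}$. The covariance is at most $\operatorname{osc}u\operatorname{osc}v/4$ in absolute value. Integrating over $[0,1]^2$ and using (b) gives (c).

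Part (d) follows from Jensen's inequality together with $-\ln y\ge1-y$ and $1-e^{-x}\ge e^{-\eta B}x$ for $0\le x\le\eta B$.

For (e), the Euclidean triangle inequality gives
$$\big(\sqrt{p(u)}-\sqrt{q(u)}\big)^2\le B\sum_n\big(\sqrt{p^n}-\sqrt{q^n}\big)^2\le Br(q).$$
Now apply $(x+y)^2\le(1+\varepsilon)(x^2+y^2/\varepsilon)$. ∎

## 3 Prediction of Packs

### 3.1 Protocol

We work with the protocol of [1].

**Protocol 1.**
```
FOR t = 1,2,...
    every expert predicts the K_t examples of pack t
    the learner predicts the K_t examples
    the nature discloses the K_t outcomes
    everyone is charged the sum of their K_t losses
ENDFOR
```

A pack of size $K$ is one move of the game $\mathfrak G^K$ with outcomes $\Omega^K$, predictions $\Gamma^K$, and loss $\sum_k\lambda(\gamma_k,\omega_k)$. Its mixability constants are denoted by $C^{(K)}_\eta$.

Given advice for $\mathfrak G^K$, write $\ell_{k,\omega}(n)=\lambda(\gamma^n_k,\omega)$. For $\boldsymbol\omega\in\Omega^K$ put $u_{\boldsymbol\omega}=\frac1K\sum_k\ell_{k,\omega_k}$. Condition (1) for $\mathfrak G^K$ with the rate $\eta/K$ reads
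$$\frac1K\sum_{k=1}^K\lambda(\gamma_k,\omega_k)\le CM_\eta(p,u_{\boldsymbol\omega})\quad\text{for all }\boldsymbol\omega\in\Omega^K.\tag{3}$$

### 3.2 Mixability

Imagine that the learner may split one example into fractions and make a different prediction on each, while the nature may answer each prediction with a different outcome.

We call $C>0$ *fractionally admissible* for $\eta$ if for all advice in $\mathfrak G$ there is a finitely supported distribution $\pi$ on $\Gamma$ such that
$$\sum_\gamma\pi(\gamma)\lambda(\gamma,f(\gamma))\le CM_\eta\Big(p,\sum_\gamma\pi(\gamma)\ell_{f(\gamma)}\Big)\quad\text{for all }f:\Gamma\to\Omega.\tag{4}$$
The *fractional mixability constant* $F_\eta$ is the infimum of such $C$. It is non-decreasing in $\eta$.

The upper bound and the convexity argument in the next lemma come from [1].

**Lemma 2.** *For every game, every $K$, and every $\eta>0$,*
$$\max(F_\eta,C_{\eta/K})\le C^{(K)}_{\eta/K}\le C_\eta.$$
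*If the set of superpredictions is convex, then $F_\eta=C_\eta$.*

*Proof.* If each $\gamma_k$ solves (1) for the $k$th coordinate of the advice, then
$$\frac1K\sum_k\lambda(\gamma_k,\omega_k)\le\frac CK\sum_kM_\eta(p,\ell_{k,\omega_k})\le CM_\eta(p,u_{\boldsymbol\omega})\tag{5}$$
by Hölder's inequality. This proves the upper bound.

Now take advice for $\mathfrak G$ and let each expert repeat its prediction $K$ times. If $\gamma_1,\dots,\gamma_K$ solve (3), their empirical distribution solves (4), as we see by taking $\omega_k=f(\gamma_k)$. Thus $F_\eta\le C^{(K)}_{\eta/K}$.

Next suppose that $C$ is not admissible for $\mathfrak G$ with the rate $\eta/K$. For some advice, every $\gamma$ has an $\omega$ with $\lambda(\gamma,\omega)>Cg(\omega)$. The product of $K$ copies of this advice, with product weights, has mix loss $\sum_kg(\omega_k)$. Hence $C$ is not admissible for $\mathfrak G^K$ with that rate either.

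Finally, (4) with constant maps $f$ gives $\sum_\gamma\pi(\gamma)\lambda(\gamma,\cdot)\le Cg$. In the convex case the left-hand side is a superprediction, so $C_\eta\le F_\eta$. ∎

We will show that the lower bound $F_\eta$ is attained in the limit. Call a game *totally bounded* if $\lambda\le B$ for some $B<\infty$ and, for every positive integer $s$, there is a finite set $H_s$ of functions $\Gamma\to[0,B]$ such that each $\omega$ has an $h\in H_s$ with
$$h\le\lambda(\cdot,\omega)\le h+B/s.$$
Bounded games with finite $\Omega$ or finite $\Gamma$ are totally bounded. So are games with compact metric $\Omega$ and $\Gamma$ and a finite continuous loss.

By Lemma 1(a), condition (3) is a family of inequalities indexed by all distributions $q$. We first reduce it to polynomially many $q$. The error has to be multiplicative, because the mix loss may be arbitrarily small. We combine Maurey's sampling argument [13] with the replace-one argument of stability theory [2].

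**Lemma 3.** *Let $\mathfrak G$ be totally bounded. For every $s$ and all advice in $\mathfrak G^K$ there is a set $Q$ of at most $(K|H_s|)^s$ distributions such that*
$$\min_{q\in Q}J(q,u_{\boldsymbol\omega})\le e^{3\eta B/s}M_\eta(p,u_{\boldsymbol\omega})\quad\text{for all }\boldsymbol\omega\in\Omega^K.$$

*Proof.* Let $Q$ consist of all $p_v$ with $v(n)=\frac1s\sum_{i=1}^sh_i(\gamma^n_{k_i})$, where $h_i\in H_s$ and $1\le k_i\le K$.

Fix $\boldsymbol\omega$ and put $u=u_{\boldsymbol\omega}$, $\ell_k=\ell_{k,\omega_k}$, and $a=\eta B/s$. Let $v_k(n)=h(\gamma_k^n)$, where $h\in H_s$ approximates $\lambda(\cdot,\omega_k)$ as above. Draw $z_1,\dots,z_s$ independently and uniformly from $\{1,\dots,K\}$ and set
$$\hat u=\frac1s\sum_i\ell_{z_i},\qquad\hat v=\frac1s\sum_iv_{z_i},\qquad\hat q=p_{\hat v}\in Q.$$
We have $\hat v\ge0$ and $0\le\hat u-\hat v\le B/s$. Parts (a), (b), and (d) of Lemma 1 give
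$$M_\eta(p,\hat u)\ge J(\hat q,\hat v)+e^{-a}\hat q(\hat u-\hat v)\ge e^{-a}J(\hat q,\hat u).$$
By concavity, $\mathbf EJ(\hat q,\hat u)\le e^aM_\eta(p,u)$.

Replace $z_i$ by an independent copy $z'$, and let $\hat q'$ be the resulting distribution. Each value of $\eta\hat v$ changes by at most $a$, so $\hat q\le e^{2a}\hat q'$ pointwise. Therefore
$$\mathbf E\hat q(u)=\mathbf E\hat q(\ell_{z'})\le e^{2a}\mathbf E\hat q'(\ell_{z'})=e^{2a}\mathbf E\hat q(\ell_{z_i}).$$
Averaging over $i$ gives $\mathbf E\hat q(u)\le e^{2a}\mathbf E\hat q(\hat u)$. Hence
$$\mathbf EJ(\hat q,u)\le e^{2a}\mathbf EJ(\hat q,\hat u)\le e^{3a}M_\eta(p,u),$$
and some realisation of $\hat q$ satisfies the required inequality. ∎

We now convert fractional predictions into ordinary ones by randomised rounding [15]. Randomness serves only to prove that good predictions exist. We use Feige's inequality [5]: a sum $Y$ of independent non-negative random variables, each with mean at most 1, satisfies $\Pr(Y<\mathbf EY+1)\ge1/13$.

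**Lemma 4.** *Let $\lambda\le B$, let $C$ be fractionally admissible for $\eta$, and let $\varepsilon>0$. For all advice in $\mathfrak G^K$ and every finite non-empty set $Q$ of distributions, there are $\gamma_1,\dots,\gamma_K$ such that for all $\boldsymbol\omega$ and all $q\in Q$,*
$$\frac1K\sum_k\lambda(\gamma_k,\omega_k)\le C(1+\varepsilon)^2\left(1+\frac{\eta B}\varepsilon\sqrt{\frac{8\ln(14|Q|)}K}\right)J(q,u_{\boldsymbol\omega}).$$

*Proof.* For $c>0$ define
$$\psi^c_k(\gamma,q)=\sup_\omega\big[\lambda(\gamma,\omega)-c\,q(\ell_{k,\omega})\big].$$
This is non-increasing in $c$. Let $\pi_k$ solve (4) for the $k$th coordinate of the advice, and let $\mathbf E_k$ denote the mean over $\gamma\sim\pi_k$. Apply Lemma 1(a) to (4) and take the supremum over $f$. We get
$$\mathbf E_k\psi_k^C(\gamma,q)\le Cr(q)/\eta\quad\text{for all }q.\tag{6}$$

Put $C'=(1+\varepsilon)C$, $C''=(1+\varepsilon)^2C$, $R=C''B/\varepsilon$, and $A_k(\gamma)=\psi_k^{C'}(\gamma,p)$. By Lemma 1(e),
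$$\psi_k^C(\gamma,q)\ge A_k(\gamma)-Rr(q),\qquad\psi_k^{C''}(\gamma,q)\le A_k(\gamma)+Rr(q).$$
Hence $W_k(\gamma,q)=\min\{\psi_k^C(\gamma,q)-A_k(\gamma),\,Rr(q)\}$ satisfies
$$|W_k|\le Rr(q),\qquad\psi_k^{C''}\le A_k+W_k\le\psi_k^C.\tag{7}$$

Let $Y_k\ge0$ be $A_k$ minus its minimum over the support of $\pi_k$, and let $j$ maximise $\mathbf E_jY_j$. Choose $\gamma_j$ with $Y_j(\gamma_j)=0$, and draw the other $\gamma_k\sim\pi_k$ independently. Feige's inequality, applied to $Y_k/\mathbf E_jY_j$ for $k\ne j$, shows that
$$\sum_kA_k(\gamma_k)\le\sum_k\mathbf E_kA_k\tag{8}$$
with probability at least $1/13$. If $\mathbf E_jY_j=0$, then (8) always holds.

Put $b=\sqrt{2K\ln(14|Q|)}>2$. For each $q\in Q$, Hoeffding's inequality shows that $\sum_{k\ne j}(W_k-\mathbf E_kW_k)$ exceeds $bRr(q)$ with probability at most $e^{-b^2/(2K)}=1/(14|Q|)$. The term with $k=j$ is at most $2Rr(q)$. Since $1/14<1/13$, some realisation satisfies both (8) and
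$$\sum_kW_k(\gamma_k,q)\le\sum_k\mathbf E_kW_k(\gamma,q)+2bRr(q)\quad\text{for all }q\in Q.$$
For this realisation, (6)–(8) give $\sum_k\psi_k^{C''}(\gamma_k,q)\le(KC/\eta+2bR)r(q)$. Thus, for every $\boldsymbol\omega$,
$$\frac1K\sum_k\lambda(\gamma_k,\omega_k)\le C''q(u_{\boldsymbol\omega})+\Big(C+\frac{2b\eta R}K\Big)\frac{r(q)}\eta\le C''\Big(1+\frac{2b\eta B}{\varepsilon K}\Big)J(q,u_{\boldsymbol\omega}).\qquad∎$$

Apply Lemma 4 with $\varepsilon=1/s$ to the set $Q$ from Lemma 3, and let $C$ decrease to $F_\eta$. Together with Lemma 2, this proves our first theorem.

**Theorem 1.** *For every game, every $K$, and every $\eta>0$ we have $F_\eta\le C^{(K)}_{\eta/K}\le C_\eta$, with equality throughout if the set of superpredictions is convex. For every totally bounded game, convex or not, and all positive integers $K$ and $s$,*
$$C^{(K)}_{\eta/K}\le F_\eta\exp\left(\frac{2+3\eta B}s+\eta B\sqrt{\frac{8s^3\ln(14K|H_s|)}K}\right).$$
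*In particular, for such games*
$$\lim_{K\to\infty}C^{(K)}_{\eta/K}=\inf_KC^{(K)}_{\eta/K}=F_\eta.$$

*Remark 1.* For finite $\Omega$ we can take $|H_s|\le|\Omega|$. Choosing $s$ of order $(K/\ln K)^{1/5}$ gives the relative error $O((\ln K/K)^{1/5})$.

### 3.3 The Simple Prediction Game

Let $\Omega=\Gamma=\{0,1\}$ and $\lambda(\gamma,\omega)=|\gamma-\omega|$. Here AA is the Weighted Majority algorithm [11], and
$$C_\eta=\frac\eta{\ln\frac2{1+e^{-\eta}}}\tag{9}$$
(see [18] or Lemma 10 below). This constant increases continuously from 2 to infinity.

**Lemma 5.** *For the simple prediction game, $F_\eta=\max(2,C_\eta/2)$, and this constant is fractionally admissible.*

*Proof.* Write $\pi$ for $\pi(1)$. Suppose that the advice gives weight $1/2$ to each label, and assume by symmetry that $\pi\ge1/2$. The map $f\equiv0$ in (4) gives $\pi\le C/C_\eta$. The map $f(\gamma)=1-\gamma$ gives $1\le C/2$ by Lemma 1(d). This proves the lower bound.

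Since $F_\eta$ is non-decreasing, it suffices to prove admissibility of $C=C_\eta/2$ when $C_\eta\ge4$. The constant 2 then works at all smaller rates. By symmetry, let label 1 have weight $(1+m)/2$ with $0\le m\le1$. Put
$$\tau=\tanh\frac\eta2,\qquad a=1+\tau=\frac2{1+e^{-\eta}},\qquad z=1+\tau m,\qquad\pi=\frac12+\frac{\ln z}{2\ln a}.$$
Then $1\le z\le a$ and $\eta=2C\ln a$, so $e^{-\eta\pi/C}=1/(az)$ and $e^{-\eta(1-\pi)/C}=z/a$.

For $f(\gamma)=\gamma$, the left-hand side of (4) is zero. For $f\equiv0$, $f\equiv1$, and $f(\gamma)=1-\gamma$, condition (4) becomes, respectively,
$$\frac{1-\tau m}a\le\frac1{az},\qquad\frac{1+\tau m}a\le\frac za,\qquad\frac{1+m}2\Big(\frac1{az}\Big)^C+\frac{1-m}2\Big(\frac za\Big)^C\le\frac1{a^2}.$$
The first two are immediate. In the third both bases are at most 1, so it suffices to check it with the exponent 2. It then reduces to
$$(z^2-1)\big((1-m)z^2-(1+m)\big)\le0,$$
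which holds because $(1-m)z^2\le(1-m)(1+m)^2\le1+m$. ∎

For this game the rounding can be analysed more sharply, using a version of the contraction argument of [10].

**Theorem 2.** *For the simple prediction game, all $\eta>0$, and all $K\ge2$,*
$$F_\eta\le C^{(K)}_{\eta/K}\le F_\eta\Big(1+2\sqrt{\eta F_\eta/K}\Big),\qquad\text{where }F_\eta=\max(2,C_\eta/2).$$

*Proof.* Let $C=F_\eta$, and take $\pi_k$ and $\psi_k=\psi_k^C$ from the proof of Lemma 4. Identify $\pi_k$ with $\pi_k(1)$. Draw all $\gamma_k\sim\pi_k$ independently and put
$$\xi_k=\gamma_k-\pi_k,\qquad y_k(q)=C\sum_nq^n(1-2\gamma_k^n).$$
We have $\psi_k(1,q)=(1-C+|1+y_k|)/2$ and $\psi_k(0,q)=(1-C+|1-y_k|)/2$. Therefore
$$\psi_k(\gamma_k,q)=\mathbf E_k\psi_k(\gamma,q)+\xi_k\phi(y_k(q)),$$
where $\phi$ is truncation to $[-1,1]$.

For any bounded function $G$ of $q$, the mean over $\xi_k$ of $\sup_q[G(q)+\xi_k\phi(y_k(q))]$ equals
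$$\sup_{q,q'}\Big[\pi_kG(q)+(1-\pi_k)G(q')+\pi_k(1-\pi_k)\big(\phi(y_k(q))-\phi(y_k(q'))\big)\Big].$$
Replacing $\phi$ by the identity cannot decrease this supremum. Indeed, if $y_k(q)\ge y_k(q')$, the bracket does not decrease. Otherwise it is at most $\sup G$, which is the supremum over the pairs with $q=q'$.

Put $\delta=\sqrt{\eta/(CK)}$ and $V=\sum_k\pi_k(1-\pi_k)$. We have $\delta\le1$, because $\eta/C\le2\ln2$. Remove $\phi$ one coordinate at a time and use Lemma 1(a):
$$\mathbf E\sup_q\Big[\sum_k\xi_k\phi(y_k(q))-\frac C\delta r(q)\Big]\le\frac C\delta\,\mathbf E\ln\sum_np^ne^{\delta\sum_k\xi_k(1-2\gamma_k^n)}\le C\delta V.$$
The last step uses Jensen's inequality and $e^x\le1+x+x^2$ for $|x|\le1$. By (6), some realisation satisfies
$$\sum_k\psi_k(\gamma_k,q)\le\frac{KCr(q)}\eta+\frac{Cr(q)}\delta+C\delta V\quad\text{for all }q.$$

Given $\boldsymbol\omega$, put $M=M_\eta(p,u_{\boldsymbol\omega})$ and take $q$ with $J(q,u_{\boldsymbol\omega})=M$. Then $r(q)\le\eta M$. Also, by (4) for constant maps and by concavity,
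$$V\le\sum_k|\pi_k-\omega_k|\le C\sum_kM_\eta(p,\ell_{k,\omega_k})\le CKM.$$
Hence
$$\frac1K\sum_k\lambda(\gamma_k,\omega_k)\le CM\Big(1+\frac\eta{\delta K}+C\delta\Big)=CM\big(1+2\sqrt{\eta C/K}\big).\qquad∎$$

*Remark 2.* The constant $C_\eta/2$ is that of the absolute-loss game, which describes the expected number of mistakes of a randomised learner [3, 18]. So when $C_\eta\ge4$, that is, from $\eta\approx2.44$ onwards, a deterministic learner on large packs does asymptotically as well as a randomised one.

## 4 Algorithms for Prediction of Packs

### 4.1 Prediction with Rounding

Theorem 1 yields a loss bound for packs whose sizes vary and are not known in advance. The learning rate is lowered as in the algorithm AAP-incremental of [1].

**Corollary 1.** *Let $\mathfrak G$ be totally bounded and $C>F_\eta$. There are a number $K_0$, depending only on $\mathfrak G$, $\eta$, and $C$, and a strategy such that*
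$$\mathrm{Loss}_T(\mathcal S)\le C\,\mathrm{Loss}_T(\mathcal E_n)+\frac{CK}\eta\ln\frac1{p^n},\qquad K=\max(K_0,K_1,\dots,K_T).$$
*If $\mathfrak G$ is regular and $C<F_\eta$, then for no $K$ can this inequality be guaranteed on packs of size $K$ for all uniform priors.*

*Proof.* Choose $k_0$ such that $C^{(k)}_{\eta/k}<C$ for all $k\ge k_0$. Lemma 2 gives $C_0\le C_{\eta/k_0}<C$. By Lemma 1(d), we can choose $K_0$ with $C_{k_0\eta/K_0}<C$.

Let $K\ge K_0$ and $k\le K$. If $k\ge k_0$, then $C^{(k)}_{\eta/K}\le C^{(k)}_{\eta/k}<C$. Otherwise $C^{(k)}_{\eta/K}\le C_{k\eta/K}<C$. So on trial $t$ the learner can solve (1) for $\mathfrak G^{K_t}$ with the rate $\eta_t=\eta/\max(K_0,\dots,K_t)$ and weights proportional to $p^ne^{-\eta_t\mathrm{Loss}_{t-1}(\mathcal E_n)}$.

Let $U_t(n)=\mathrm{Loss}_t(\mathcal E_n)$. By induction, parts (a) and (b) of Lemma 1 give $\mathrm{Loss}_t(\mathcal S)\le CM_{\eta_t}(p,U_t)$. Keeping only the $n$th term of the mix loss proves the bound.

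The converse is Vovk's theorem applied to the regular game $\mathfrak G^K$, since $C<F_\eta\le C^{(K)}_{\eta/K}$. ∎

This strategy reads the advice for the whole pack before predicting, and we make no claim about its running time. The next algorithm predicts the examples one by one.

### 4.2 Prediction with Provisional Outcomes

Say that $C$ is admissible for $\eta$ *with margin* $\Delta$ if for all advice there are $\gamma\in\Gamma$ and $\omega^*\in\Omega$ such that
$$\lambda(\gamma,\omega^*)\le Cg(\omega^*),\qquad\lambda(\gamma,\omega)\le Cg(\omega)-\Delta\quad\text{for all }\omega\ne\omega^*.\tag{10}$$
Thus at most one outcome makes (1) nearly tight. The following algorithm, which we call *AAP-provisional*, proceeds as if that outcome had occurred.

**Protocol 2.**
```
(1)  set w[n] = p[n], n = 1,...,N
(2)  FOR t = 1,2,...
(3)      FOR k = 1,...,K_t
(4)          get the experts' predictions γ[t,k,n]
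(5)          solve (10) with the normalised weights, obtaining
             γ[t,k] and ω*[t,k]; output γ[t,k]
(6)          multiply each w[n] by exp(-η λ(γ[t,k,n], ω*[t,k]))
(7)      ENDFOR
(8)      get the outcomes ω[t,k], k = 1,...,K_t
(9)      in each factor from line (6), replace ω*[t,k] by ω[t,k]
(10) ENDFOR
```

The algorithm also makes sense under general delayed feedback, where each factor is corrected when its outcome arrives. We say that the delays are at most $d$ if the outcome of the $j$th example arrives before prediction $j+d$ is due. Immediate feedback corresponds to $d=1$.

**Theorem 3.** *Let $\lambda\le B$, let $C$ be admissible for $\eta$ with margin $\Delta$, and suppose that*
$$C\eta B^2(K-1)\le2\Delta.$$
*Then $C$ is admissible for $\mathfrak G^K$ with the same rate $\eta$. On packs of size at most $K$, AAP-provisional satisfies*
$$\mathrm{Loss}_T(\mathcal S)\le C\,\mathrm{Loss}_T(\mathcal E_n)+\frac C\eta\ln\frac1{p^n}.$$
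*The same loss bound holds under arbitrary delays of at most $d$ if $3C\eta B^2(d-1)\le2\Delta$.*

*Proof.* Let $U(n)$ be the total loss of expert $n$ on the outcomes currently recorded, whether provisional or true. The normalised weights are $p_U$. Consider the potential $\Phi=M_\eta(p,U)$, which starts at zero.

We make the corrections one at a time, going from the last example of a pack to the first. Under general delays we make them in order of arrival, and make all remaining ones after the last prediction.

Fix an example with prediction $\gamma$, provisional outcome $\omega^*$, and true outcome $\omega$. Let $g$ be the mix loss used in line (5). By Lemma 1(b), recording $\omega^*$ adds $g(\omega^*)$ to $\Phi$. The correction adds $g'(\omega)-g'(\omega^*)$, where $g'$ is the mix loss of this example under the weights given by all the *other* records at the moment of correction.

We claim that the two increments add up to at least $\lambda(\gamma,\omega)/C$. If $\omega=\omega^*$, their sum is $g(\omega^*)$, and the claim follows from (10).

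Suppose that $\omega\ne\omega^*$. Let $v$ be the change in $U$ due to other examples between the prediction and the correction. Lemma 1(c) gives $|g'-g|\le\eta B\operatorname{osc}v/4$. Hence
$$g(\omega^*)+g'(\omega)-g'(\omega^*)\ge g(\omega)-\frac{\eta B\operatorname{osc}v}2\ge\frac{\lambda(\gamma,\omega)+\Delta}C-\frac{\eta B\operatorname{osc}v}2.$$
For packs, $v$ is the total true loss on the later examples of the same pack, so $\operatorname{osc}v\le(K-1)B$. Under delays, $v$ consists of the current records of at most $d-1$ later examples and the corrections of at most $d-1$ earlier ones, so $\operatorname{osc}v\le3(d-1)B$. In both cases the claim follows from the hypothesis.

Summing over the examples, we find that $\mathrm{Loss}_T(\mathcal S)\le CM_\eta(p,U)$, where now $U(n)=\mathrm{Loss}_T(\mathcal E_n)$. For a single pack this is admissibility for $\mathfrak G^K$. Keeping only the $n$th term of the mix loss gives the loss bound. ∎

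## 5 Finite Games

### 5.1 Non-degenerate Games

Let $\Gamma$ and $\Omega$ be finite, $\lambda\le B$, and $0<C_0<\infty$. Each $C_\eta$ is then admissible, because $\Gamma$ is finite. By merging experts who agree, we identify advice with a distribution $p$ on $\Gamma$. Put
$$E_\eta(p,\gamma,\omega)=\lambda(\gamma,\omega)-C_\eta M_\eta(p,\lambda(\cdot,\omega)),$$
so that $\min_\gamma\max_\omega E_\eta\le0$.

Call the game *degenerate* if there is $p$ with $\min_\gamma\max_\omega E_0(p,\gamma,\omega)=0$ such that, for some minimising $\gamma$, the maximum is attained at two different outcomes.

**Lemma 6.** *For a non-degenerate game there are $\eta_1,\Delta>0$ such that $C_\eta$ is admissible with margin $\Delta$ for all $0<\eta\le\eta_1$.*

*Proof.* Given $\eta$ and $p$, let $\gamma$ minimise $\max_\omega E_\eta$, and let $\omega^*$ attain this maximum. If the lemma fails, there are $\eta^{(i)}\to0$ and $p^{(i)}$ for which some $\omega\ne\omega^*$ satisfies
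$$-1/i<E_{\eta^{(i)}}(p^{(i)},\gamma,\omega)\le E_{\eta^{(i)}}(p^{(i)},\gamma,\omega^*)\le0.$$
Pass to a subsequence on which $\gamma$, $\omega$, and $\omega^*$ are fixed and $p^{(i)}\to p$. By Lemma 1(d), $E_{\eta^{(i)}}(p^{(i)},\cdot,\cdot)\to E_0(p,\cdot,\cdot)$. In the limit $\gamma$ is still a minimiser, and its maximum is zero and is attained at both $\omega$ and $\omega^*$. So the game is degenerate. ∎

Put $\eta_*=\min(\eta_1,2\Delta/(C_{\eta_1}B^2))$. For $\eta\le\eta_*$, Theorem 3 applies with the rate $\eta/K$ and the constant $C_{\eta/K}$. Lemma 2 supplies the matching lower bound, and we obtain the following identity.

**Theorem 4.** *For every non-degenerate finite game there is $\eta_*>0$ such that*
$$C^{(K)}_{\eta/K}=C_{\eta/K}\quad\text{for all }K\ge1\text{ and }0<\eta\le\eta_*.$$

*Remark 3.* Suppose that one of $N\ge2$ experts is known to lose at most $L$. Run AAP-provisional with the uniform prior and the rate $\min(\eta_*/K,\sqrt{(\ln N)/L})$. By Lemma 1(d), its loss on packs of size at most $K$ is at most
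$$C_0L+O\big(\sqrt{L\ln N}+K\ln N\big),$$
with constants depending only on the game.

*Remark 4.* Non-degeneracy cannot simply be dropped. Add to the simple prediction game a third outcome on which both predictions lose nothing. Formula (9) is unchanged. Take equal weights and assume by symmetry that $\pi(1)\ge1/2$. Let $f$ answer 1 with 0, and 0 with the new outcome. Then (4) gives $C\ge C_{\eta\pi(1)}$. Hence $C^{(K)}_{\eta/K}\ge F_\eta\ge C_{\eta/2}>C_{\eta/K}$ for all $K\ge3$.

### 5.2 Almost All Games

Call a finite game *generic* if the entries of its loss matrix are positive and algebraically independent over the rationals. Lebesgue-almost every positive matrix is generic. Call a game *trivial* if one prediction is the best on every outcome.

**Lemma 7.** *A generic non-trivial game has $1<C_0<\infty$ and is non-degenerate.*

*Proof.* Positivity gives $0<C_0<\infty$. Suppose that $C_0\le1$. Let $\gamma$ minimise $\sum_\omega\lambda(\gamma,\omega)$, and let $\gamma'$ be arbitrary. Along some sequence $t\downarrow0$, a fixed $\gamma''$ satisfies
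$$\lambda(\gamma'',\cdot)\le(1-t)\lambda(\gamma,\cdot)+t\lambda(\gamma',\cdot).$$
Passing to the limit and using the choice of $\gamma$, we get $\lambda(\gamma'',\cdot)=\lambda(\gamma,\cdot)$. The displayed inequality then gives $\lambda(\gamma,\cdot)\le\lambda(\gamma',\cdot)$, so the game is trivial. Thus $C_0>1$.

For $x\in[0,\infty)^\Gamma$ put $y_x(\omega)=\sum_ix_i\lambda(i,\omega)$. Call $x$ *feasible* if every $\gamma$ has an outcome $\omega$ with $y_x(\omega)\le\lambda(\gamma,\omega)$. A feasible $x$ has $\sum_ix_i\le C_0$. Otherwise, admissibility of $C_0$ for the normalised $x$ would give a $\gamma$ with $\lambda(\gamma,\cdot)<y_x$ everywhere.

Suppose that $p$ witnesses degeneracy. Then $x=C_0p$ is feasible and has the largest possible sum. Its support $I$ has at least two elements, since for $I=\{i\}$ feasibility at $\gamma=i$ would give $C_0\le1$.

Let $Z$ be the set of outcomes $\omega$ such that $y_x(\omega)=\lambda(\sigma(\omega),\omega)$ for some prediction $\sigma(\omega)$. This prediction is unique by genericity. By degeneracy, $\sigma$ is not injective. Choose $Z'\subsetneq Z$ on which $\sigma$ takes each of its values exactly once.

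We claim that $|Z'|\ge|I|$. If not, the all-ones vector and the vectors $(\lambda(i,\omega))_{i\in I}$, $\omega\in Z'$, are linearly independent by genericity. We can therefore perturb $x$ on $I$ so that its sum increases and $y_x$ stays fixed on $Z'$. A small perturbation remains feasible: predictions in $\sigma(Z)$ keep their equality on $Z'$, and all other predictions had a strict inequality. This contradicts maximality.

Thus $|Z|\ge|I|+1$ and $\sigma$ takes at least two values. Choose $|I|+1$ outcomes from $Z$ on which $\sigma$ is not constant. For these outcomes the vectors
$$c_\omega=\big((\lambda(i,\omega))_{i\in I},\ \lambda(\sigma(\omega),\omega)\big)\in\mathbb R^{|I|+1}$$
are orthogonal to $((x_i)_{i\in I},-1)$, so their determinant vanishes. To contradict genericity, it remains to show that this determinant is a non-zero polynomial in the entries.

Keep $I$ and $\sigma$ fixed and let the entries range over the reals. The vectors $c_\omega$ then range independently over subspaces $V_\omega$. If $\sigma(\omega)\notin I$, then $V_\omega$ is the whole space. Otherwise it is the hyperplane on which the last coordinate equals coordinate $\sigma(\omega)$.

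Take $\omega'$ and $\omega''$ with different values of $\sigma$. Then $V_{\omega'}+V_{\omega''}$ is the whole space, so some non-zero $c_{\omega'}\in V_{\omega'}$ spans the space together with $V_{\omega''}$. Choose the remaining vectors successively, each outside the span of the previous ones, leaving $c_{\omega''}$ until last. Before the last step this is possible because $\dim V_\omega\ge|I|$. At the last step the span is a proper subspace containing $c_{\omega'}$, so it cannot contain $V_{\omega''}$. We obtain a basis, and the polynomial is non-zero. ∎

**Lemma 8.** *For a generic non-trivial game, $C^{(K)}_{\eta/K}<C_\eta$ for all $\eta>0$ and all $K\ge|\Gamma|$.*

*Proof.* Put $C=C_\eta>1$. Advice for $\mathfrak G^K$ is a distribution $p$ on $\Gamma^K$. It suffices to find, for each $p$, predictions that make (3) strict for all $\boldsymbol\omega$. They then work with a smaller constant in a neighbourhood of $p$, and compactness of the simplex completes the proof.

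If $p$ is concentrated at one point, predict that point. Otherwise let $S_k$ be the set of solutions of (1) for the $k$th coordinate, and take $\gamma_k\in S_k$. Suppose that equality holds throughout (5) for some $\boldsymbol\omega$.

The minimiser of $J(\cdot,u_{\boldsymbol\omega})$ then minimises every $J(\cdot,\ell_{k,\omega_k})$. By uniqueness in Lemma 1(a), the functions $\ell_{k,\omega_k}$ differ by constants on the support of $p$. So for distinct points $x,x'$ of the support, the difference $\lambda(x_k,\omega_k)-\lambda(x'_k,\omega_k)$ does not depend on $k$. It is non-zero for some $k$, and genericity forces the triple $(x_k,x'_k,\omega_k)$ to be the same for all $k$.

Equality is therefore possible only if $p$ is supported on constant vectors and $\omega_1=\dots=\omega_K=\omega$. For such $p$, all $S_k$ equal one set $S$, and we choose $\gamma_1,\dots,\gamma_K$ to include every element of $S$. Equality would now mean that $\lambda(\gamma,\omega)=Cg(\omega)$ for all $\gamma\in S$.

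In the common marginal of $p$, move a little weight to the supported prediction with the least loss on $\omega$. This decreases $g(\omega)$, so every $\gamma\in S$ violates (1). Predictions outside $S$ still violate (1) by continuity. This contradicts the admissibility of $C$. ∎

Lemmas 7 and 8 and Theorem 4 combine into the following statement.

**Theorem 5.** *Fix finite sets $\Gamma$ and $\Omega$. For almost every loss matrix defining a non-trivial game:*

*(a) $F_\eta\le C^{(K)}_{\eta/K}<C_\eta$ for all $\eta>0$ and all $K\ge|\Gamma|$;*

*(b) there is $\eta_*>0$ such that $C^{(K)}_{\eta/K}=C_{\eta/K}$ for all $K$ and all $0<\eta\le\eta_*$.*

Convex games thus lie at the upper end of the range $C_{\eta/K}\le C^{(K)}_{\eta/K}\le C_\eta$. For $\eta\le\eta_*$, almost all finite games lie at the lower end.

### 5.3 Classification

Let $\Omega=\Gamma$ be any set of at least two labels, with loss 0 for a correct prediction and 1 for a mistake. This game is not generic, but its margin can be found directly.

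**Lemma 10.** *For classification, $C_\eta$ is given by (9) and is admissible with margin $1/3$ for every $\eta>0$.*

*Proof.* Two labels of equal weight show that no constant smaller than (9) is admissible. Let $C$ be given by (9), let $\beta=e^{-\eta}$, and let $w(\omega)$ be the weight of label $\omega$. Then $Cg(\omega)=h(1-w(\omega))$, where
$$h(x)=\frac{-\ln(1-(1-\beta)x)}{\ln(2/(1+\beta))}.$$
The function $h$ is increasing and convex, with $h(0)=0$ and $h(1/2)=1$. Hence $h(2/3)\ge4/3$. The denominator is at most $1-\beta$, so $h(x)\ge x$.

Let $\gamma$ be a label of the greatest weight. Every outcome of weight at most $1/3$ has slack at least $h(2/3)-1\ge1/3$ in (1). If all labels other than $\gamma$ are of this kind, take $\omega^*=\gamma$.

Otherwise exactly one other label has weight above $1/3$, and we take it as $\omega^*$. Its weight is at most $1/2$, so $Cg(\omega^*)\ge1$. The outcome $\gamma$ has slack $h(1-w(\gamma))\ge1/3$. ∎

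Here AAP-provisional takes a simple form. It predicts the leading label. It provisionally records the runner-up if the runner-up holds more than a third of the weight, and records the leader otherwise.

**Theorem 6.** *For classification, $C^{(K)}_{\eta/K}=C_{\eta/K}$ for all $K$ and all $0<\eta\le1/3$. Suppose that the packs have size at most $K$ and one of $N\ge2$ experts makes at most $L$ mistakes. Then AAP-provisional, tuned with $K$ and $L$, makes at most*
$$2L+2\sqrt{L\ln N}+(6K+2)\ln N$$
*mistakes. The same bound holds under arbitrary delays of at most $d$, with $K=3d-2$.*

*Proof.* With $y=\eta/2$, formula (9) reads $C_\eta=2y/(y-\ln\cosh y)$. Since $\ln\cosh y\le y^2/2$, we have $C_\eta\le2/(1-\eta/4)$ for $\eta<4$. For any rate $\eta\le1/(3K)$ this gives
$$C_\eta\eta(K-1)\le\frac{2(K-1)}{3K-1/4}\le\frac23.$$
So Theorem 3 applies with $B=1$ and $\Delta=1/3$. Together with Lemma 2, it proves the identity.

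Take the uniform prior and $1/\eta=x+1/4$, where $x=\max(3K,\frac12\sqrt{L/\ln N})$. Then $C_\eta\le2+1/(2x)$, and the number of mistakes is at most
$$2L+\frac L{2x}+\Big(2x+1+\frac1{8x}\Big)\ln N\le2L+2\sqrt{L\ln N}+(6K+2)\ln N.$$
For delays, note that $K-1=3(d-1)$. ∎

*Remark 5.* The algorithms of [1] and parallel copies of AA guarantee $C_\eta L+(C_\eta K/\eta)\ln N$. Comparing derivatives shows that $\ln\cosh y\ge y^2/(2+y)$, and so $C_\eta\ge2+\eta/2$. That guarantee is therefore at least $2L+2\sqrt{KL\ln N}$ for every $\eta$. Theorem 6 removes $K$ from under the square root.

A term of order $K\ln N$ is necessary even for $L=0$. In each of $\lfloor\log_2N\rfloor$ packs, let half of the surviving experts predict one label throughout and the other half another. The nature uses, for the whole pack, whichever of the two labels the learner predicted less often. This forces at least $K/2$ mistakes per pack.

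## 6 Conclusion

Dividing the learning rate by the pack size is the exact price of packs in convex games. For general totally bounded games, the price of large packs is given by the fractional mixability constant. For classification and for almost every finite game, there is no price at learning rates up to a constant multiple of $1/K$.

We have not determined $C^{(K)}_{\eta/K}$ exactly for a non-convex game when $K$ is fixed and $\eta$ is large, and the rate of convergence in Theorem 1 is probably not optimal. The limit for non-convex games that are not totally bounded also remains open.

## References

[1] D. Adamskiy, T. Bellotti, R. Dzhamtyrova, and Y. Kalnishkan. Aggregating Algorithm for prediction of packs. arXiv:1710.08114, 2017. Journal version: *Machine Learning*, 108:1231–1260, 2019.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

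[3] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44:427–485, 1997.

[4] G. Chaslot, M. Winands, and H. J. van den Herik. Parallel Monte-Carlo tree search. In *Computers and Games*, 2008.

[5] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35:964–984, 2006.

[6] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. In *ICML*, 2021.

[7] D. Ginsbourger, R. Le Riche, and L. Carraro. Kriging is well-suited to parallelize optimization. In *Computational Intelligence in Expensive Optimization Problems*. Springer, 2010.

[8] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

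[9] A. Korotin, V. V'yugin, and E. Burnaev. Mixability of integral losses: a key to efficient online aggregation of functional and probabilistic forecasts. arXiv:1912.07048, 2019.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[12] C. Mesterharm. On-line learning with delayed label feedback. In *Algorithmic Learning Theory*, pages 399–413, 2005.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] H. Qiu, E. Esposito, and M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. In *ICML*, 2025.

[15] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

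[16] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[17] V. Vovk. Aggregating strategies. In *COLT*, pages 371–383, 1990.

[18] V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56:153–173, 1998.

[19] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48:1959–1976, 2002.
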